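\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[square]{natbib}
\usepackage[vlined,ruled,linesnumbered,noend]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CH}{C_{\mathcal{H}}}
\newcommand{\CF}{C_{\mathcal{F}}}
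\newcommand{\bg}{\mathbf{g}}
\newcommand{\Cand}{\mathrm{Cand}}
\newcommand{\sign}{\mathrm{sign}}

\title{Lifelong Representation Learning without Known Noise Levels\\ via Random Audits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lifelong learner solves $T$ tasks in turn and tries to save samples by exploiting a representation that they share. For general function classes, the guarantee of Wang, Zhang and Vinayak needs the Bayes risk of every task as an input, and its overhead is polynomial in the task-eluder dimension. In this paper, we remove both requirements and determine the cost of doing so. Let $\CH$ and $\CF$ be the metric entropies of the representations and of the prediction layers. For any $M$, our algorithm reaches excess risk $\epsilon$ on all but $M$ tasks with $\tO\big(\frac{T}{\epsilon^2}(\CF+\frac{\CH}{M+1})\big)$ samples, and it succeeds on every task whose Bayes risk is supplied. It uses weighted multi-task empirical risk minimization as a subroutine and stores about as much data as a single-task learner. We prove a matching lower bound, and we attain the same rate in the agnostic setting with a second algorithm. As an example, we find the sample complexity, up to logarithmic factors, of solving \emph{every} task in Gaussian linear regression with unknown noise.
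\end{abstract}

\section{Introduction}

Related learning problems can often be solved by simple predictors on top of one representation of the data. If $T$ such tasks are available together, multi-task learning (MTL) pays for the representation only once: $\tO((T\CF+\CH)/\epsilon^2)$ samples give average excess risk $\epsilon$, where $\CH$ and $\CF$ are the metric entropies of the representation class and of the class of prediction layers \citep{baxter}.

In \emph{lifelong} learning, each task must be finished before the next one is seen. The learner then has to decide, task by task, whether what it has learned so far is good enough. \citet{balcan} and \citet{cao} study noiseless problems, where it suffices to check that the error is small. \citet{wzv} treat noisy problems and general function classes. Their main theorem gives excess risk $\epsilon$ on every task with
\begin{equation}\label{eq:old}
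\tO\Big(\frac{T}{\epsilon^2}\CF+\frac{\Xi^2}{\epsilon^2}\big(\CH+\Xi\,\CF\big)\Big)
\end{equation}
samples, where $\Xi$ is the task-eluder dimension. It assumes that the model is well specified and that the learner is told the Bayes risk, or \emph{noise level}, of each task.

Noise levels are rarely available, and without them a poor representation looks like a noisy task. \citet{wzv} conjecture that no learner can then adapt its sample size to the quality of its representation. They also leave the agnostic setting open. We address both questions by finding the trade-off between the number of samples and the number $M$ of tasks that the learner may miss. Our contributions are the following.
\begin{enumerate}[leftmargin=*]
\item We give an algorithm (Section~\ref{sec:alg}) that needs neither noise levels nor a finite task-eluder dimension. It misses at most $M$ tasks using
\begin{equation}\label{eq:new}
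\tO\Big(\frac{T}{\epsilon^2}\Big(\CF+\frac{\CH}{M+1}\Big)\Big)
\end{equation}
samples (Theorem~\ref{thm:main}). Thus, with about $\CH/\CF$ misses in total, however large $T$ is, it matches the bound for a learner that knows the representation. Tasks with a supplied noise level are never missed. In the setting of \eqref{eq:old}, the theorem therefore removes every factor of $\Xi$ from the sample and memory bounds. It uses one condition on the labels, which holds in all the examples of \citet{wzv}.

\item We prove that \eqref{eq:new} is optimal for every $M\le T/2$, even for well-specified models with $\Xi=1$ (Theorem~\ref{thm:lower}). The case $M=0$ confirms the conjecture. We also attain \eqref{eq:new} in the agnostic setting (Theorem~\ref{thm:agnostic}), with a bound that matches the lower bound up to a constant once $\CF\ge\log(T/\delta)$.

\item For Gaussian linear regression with a shared $k$-dimensional subspace of $\RR^d$, transfer is possible with no misses at all. The sample complexity under unknown noise is $\tilde\Theta\big((dk+Tk+T\sqrt d)/\epsilon\big)$, and it is attained in polynomial time (Section~\ref{sec:examples}).
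\end{enumerate}

\section{Preliminaries}

\paragraph{Notation.} Let $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. The symbols $\Oc$, $\lesssim$ and $\gtrsim$ hide universal constants, and $\tO$ also hides logarithmic factors.

\subsection{Problem formulation}

We work in the framework of \citet{wzv}. The tasks are distributions $P_1,\dots,P_T$ on $\Xc\times\Yc$ with a common, unknown marginal $P_X$. The sequence is arbitrary but fixed in advance. Predictors have the form $f\circ h$, with a representation $h:\Xc\to\Zc$ from $\Hc$ and a prediction layer $f:\Zc\to\RR$ from $\Fc$. For a loss $\ell$ with values in $[0,1]$ and an example $z=(x,y)$, write $\ell_g(z)=\ell(g(x),y)$. Let $\Lc_t(g)=\EE_{P_t}\ell_g$, and let $\widehat\Lc_S(g)$ be the average of $\ell_g$ on a sample $S$. We make the usual measurability (permissibility) assumptions.

The learner competes with predictors $g_t^*=f_t^*\circ h^*$ that share one representation $h^*\in\Hc$. We call $\kappa_t=\Lc_t(g_t^*)$ the noise level of task $t$, and $\Lc_t(g)-\kappa_t$ the excess risk of $g$.

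\begin{assumption}[Shared optimal representation]\label{as:opt}
For each $t$, $g_t^*$ minimizes $\Lc_t$ over $\Fc\circ\Hc$.
\end{assumption}

Our algorithms attach artificial labels to some inputs. The next condition says that these labels can stand in for real ones.

\begin{assumption}[Reference labels]\label{as:ref}
The learner knows a distribution $\nu$ on $\Yc$ and a number $\Lambda\ge1$ for which some Markov kernel $Q$ on $\Yc$ satisfies:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item $\ell(a,y)-\int\ell(a,y')\,Q(dy'|y)$ does not depend on the prediction $a$;
\item for each $t$, if $(x,y)\sim P_t$ and $y'\sim Q(\cdot|y)$, then the law of $(x,y')$ is at most $\Lambda\mu$, where $\mu=P_X\times\nu$.
\end{enumerate}
\end{assumption}

For finite $\Yc$, this holds for every loss and all tasks: take $Q$ to be the identity, $\nu$ uniform and $\Lambda=|\Yc|$. It holds with $\Lambda=2$ if $\Yc$ is a compact interval and $\ell(a,y)=u(a)+y\,v(a)+c(y)$, as for the squared loss and exponential-family losses. Here $Q$ rounds $y$ to an endpoint without bias, and $\nu$ is uniform on the endpoints. It also holds for every loss if the conditional label densities with respect to $\nu$ are at most $\Lambda$. In informal bounds we treat $\Lambda$ as a constant.

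\paragraph{Lifelong learning.} During task $t$, the learner adaptively draws samples from $P_t$, outputs a predictor $\hat g_t$, and leaves the task for good. The value $\kappa_t$ may or may not be supplied. Fix $\epsilon,\delta\in(0,\frac12]$ and an integer $0\le M<T$. Task $t$ is \emph{solved} if $\Lc_t(\hat g_t)\le\kappa_t+\epsilon$, and \emph{missed} otherwise. A learner has \emph{sample complexity $N$ with $M$ misses} if, on every admissible sequence, with probability at least $1-\delta$ it draws at most $N$ samples in total and misses at most $M$ tasks.

\begin{remark}[Comparison with prior work]
\citet{wzv} consider the case in which every $\kappa_t$ is supplied and no task may be missed. Their well-specified model makes $g_t^*$ Bayes optimal, so it implies Assumption~\ref{as:opt}. They do not use Assumption~\ref{as:ref}, which holds with $\Lambda=2$ in all three of their examples. They require instead that $\Xi$ be finite. This is the largest length of a sequence of tasks from the model, with a common representation, in which every task has a witness: a representation that, with its best prediction layers, has total excess risk at most $\epsilon$ on the preceding tasks and excess risk above $\epsilon/2$ on this one.
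\end{remark}

\subsection{Background: weighted multi-task ERM}

Given examples $z_r$, indices $i(r)\in[n]$ and real weights $c_r$, weighted multi-task empirical risk minimization (ERM) returns a minimizer of $\sum_r c_r\,\ell_{f_{i(r)}\circ h}(z_r)$ over $h\in\Hc$ and $f_1,\dots,f_n\in\Fc$. We assume that minimizers exist and that ties are broken by a fixed rule. We only use the weights $1$ and $\pm2\Lambda$. For binary classification with the $0$-$1$ loss, these amount to repeating examples and flipping labels.

\section{Algorithm for lifelong learning with unknown noise levels}\label{sec:alg}

\subsection{Algorithm}

\paragraph{High-level overview.} The learner draws data in small blocks. It combines each new block with its memory buffer to produce candidate predictors, which it scores on a validation sample. Without $\kappa_t$, it cannot certify that a candidate is good. It can, however, certify that a candidate is \emph{bad}, by finding a clearly better one. So it \emph{audits} the task by drawing a random number of blocks. It stores the initial blocks whose candidates were clearly beaten and discards the rest.

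\paragraph{Blocks and candidates.} The parameters are a number of slots $n=2^K$, a block size $m$, a number of probes $q$ and a tolerance $\gamma$. Position $s\in[nm]$ belongs to slot $i(s)=\lceil s/m\rceil$. At the start, the learner creates independent \emph{ghosts} $(z'_s,\sigma_s)$ for $s\in[nm]$. Here $\sigma_s$ is a uniform sign, and $z'_s\sim\mu$ is obtained by relabeling a fresh example of task $1$ with a draw from $\nu$.

A \emph{block} from task $t$ consists of $m$ samples from $P_t$ and $q$ independent uniform \emph{probes} in $[m]$. Let $B_1,\dots,B_i$ be blocks, where $i\le n$, and list their examples in order as $z_1,\dots,z_{im}$. For a position $s$ in slot $i$, solve
\begin{equation}\label{eq:erm}
\min_{h\in\Hc,\ f_1,\dots,f_n\in\Fc}\quad
\sum_{r<s}\ell_{f_{i(r)}\circ h}(z_r)+2\Lambda\sum_{r=s+1}^{nm}\sigma_r\,\ell_{f_{i(r)}\circ h}(z'_r),
\end{equation}
and keep the predictor $f_i\circ h$. Let $\Cand(B_1,\dots,B_i)$ be the set of predictors obtained for $s=(i-1)m+p$, as $p$ ranges over the probes of $B_i$. Algorithm~\ref{alg} gives the full procedure.

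\begin{algorithm}[t]
\caption{Lifelong representation learning with random audits}\label{alg}
\KwIn{$\Hc$, $\Fc$, $\nu$, $\Lambda$, and parameters $n=2^K$, $m$, $q$, $\gamma$}
Create the ghosts, and let the buffer $\Bc$ be an empty list of blocks\;
\For{tasks $t=1,\dots,T$}{
Let $b$ be the length of $\Bc$, and draw a validation sample $V_t$ of size $m$\;
For new blocks $B_{t,1},B_{t,2},\dots$ write $\hat\ell_i=\min\{\widehat\Lc_{V_t}(g):g\in\Cand(\Bc,B_{t,1},\dots,B_{t,i})\}$\;
\eIf{$\kappa_t$ is not supplied}{
Draw $J_t\in\{0,\dots,K\}$ with $\Pr(J_t\ge j)=2^{-j}$ for $0\le j\le K$\;
Draw $r=\min\{2^{J_t},n-b\}$ blocks\;
Set $a_t\gets\min\{i:\hat\ell_i\le\min_{l\le r}\hat\ell_l+3\gamma\}-1$\;
}{
Draw blocks up to the first $r$ with $\hat\ell_r\le\kappa_t+2\gamma$ or $r=n-b$, and set $a_t\gets r-1$\;
}
Output a candidate attaining $\min_{l\le r}\hat\ell_l$, and append $B_{t,1},\dots,B_{t,a_t}$ to $\Bc$\;
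}
\end{algorithm}

\subsection{A closer look at Algorithm~\ref{alg}}

In a list $B_1,B_2,\dots$, say that $B_i$ \emph{fails} if every predictor in $\Cand(B_1,\dots,B_i)$ has excess risk above $\gamma$ on the task of $B_i$. The analysis rests on two observations.
\begin{enumerate}[leftmargin=*]
\item If $m$ is about the per-task sample size of MTL with $n$ tasks, then no list of $n$ blocks consists only of failures (Lemma~\ref{lem:chain}). This fact takes over the role of the task-eluder dimension. The buffer holds only failures, so an audit that filled all the free slots would find a good predictor.
\item Suppose that the first block of a task gives only poor candidates. Then, for some $j$, the best validation risk must drop noticeably between $2^{j-1}$ and $2^j$ blocks. The audit sees this drop with probability $2^{-j}$, and it then stores at least $2^{j-1}$ blocks. Whatever $j$ is, the task fills at least half a slot in expectation, so the expected number of such tasks is at most $2n$. An audit costs at most $1+K/2$ blocks in expectation.
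\end{enumerate}

\section{Theoretical guarantees}\label{sec:theory}

We recall the complexity measures and the benchmarks, state our main result, and then turn to the agnostic setting and the lower bound. The proofs are in Appendix~\ref{app:theory}.

\subsection{Background: capacities and benchmarks}

As in \citet{baxter} and \citet{wzv}, let $\Cc(\Fc,\alpha)$ and $\Cc(\Hc,\alpha)$ be the suprema, over distributions $R$ on $\Zc\times\Yc$ and on $\Xc\times\Yc$ respectively, of the $\alpha$-covering numbers for the pseudo-metrics
\[
\EE_{R}\big|\ell(f(\zeta),y)-\ell(f'(\zeta),y)\big|
\qquad\text{and}\qquad
\EE_{R}\sup_{f\in\Fc}\big|\ell_{f\circ h}-\ell_{f\circ h'}\big|.
\]
We take the centers of covers inside the class, which affects the scale by at most a factor of two. Each upper bound below specifies a scale $\alpha$. We write $\CF=\log\Cc(\Fc,\alpha)$ and $\CH=\log\Cc(\Hc,\alpha)$, and assume that both are finite.

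Two benchmarks help in reading the results. \emph{Independent ERM} treats each task separately and uses $\tO(T(\CH+\CF)/\epsilon^2)$ samples. The \emph{oracle} knows $h^*$ and uses $\tO(T\CF/\epsilon^2)$ samples.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:opt} and~\ref{as:ref} hold. Set
\[
\lambda=1+\log_2(M+1),\qquad \gamma=\frac{\epsilon}{3\lambda},\qquad \alpha=\frac{\gamma}{24\Lambda},\qquad q=\Big\lceil\log\frac{16T^2}{\delta}\Big\rceil.
\]
Let $n=2^K$ be the largest power of two that is at most
$\max\big\{1,\min\big\{\frac{M+1}{4\log(4e/\delta)},\frac{\CH}{\CF+q}\big\}\big\}$, and let
$m=\big\lceil 2600\Lambda^2\gamma^{-2}(\CH/n+\CF+q)\big\rceil$.
Then, with probability at least $1-\delta$:
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=2pt]
\item[-] Algorithm~\ref{alg} misses at most $M$ tasks, and it solves every task whose noise level is supplied;
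\item[-] it solves \eqref{eq:erm} at most $(K+4)qT$ times and changes its buffer fewer than $n$ times;
\item[-] the number of samples it draws is
\[
\Oc\Big(\frac{\Lambda^2\lambda^3\,T}{\epsilon^2}\Big[\CF+\log\frac T\delta+\frac{\CH\log(1/\delta)}{M+1}\Big]\Big),
\]
and it stores $\Oc\big(\Lambda^2\lambda^2\epsilon^{-2}[\CH+\CF+\log(T/\delta)]\big)$ examples at any time.
\end{itemize}
\end{theorem}

Suppose first that no noise level is supplied, so that \eqref{eq:old} does not apply. Our bound is that of independent ERM at $M=0$, and it reaches that of the oracle at $M\approx\CH/\CF$, up to logarithmic factors. In particular, the fraction of missed tasks tends to zero as $T$ grows.

Suppose next that all noise levels are supplied. Then no task is missed for any value of $M$, and we may take $M=T-1$. The sample complexity becomes $\tO((T\CF+\CH)/\epsilon^2)$, and the memory is $\tO((\CH+\CF)/\epsilon^2)$. In \citet{wzv}, both the overhead and the memory are $\tO(\Xi^2(\CH+\Xi\CF)/\epsilon^2)$. We do not improve their count of ERM calls: they make $\Oc(\Xi)$ unweighted multi-task calls in total, whereas we make $\tO(1)$ weighted calls per task on average.

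\subsection{The agnostic setting}

Assumption~\ref{as:opt} can be dropped as well.

\begin{theorem}\label{thm:agnostic}
Suppose only Assumption~\ref{as:ref} holds, and let $\alpha=\epsilon/(68\Lambda)$. There is a learner that uses no noise levels, outputs predictors in $\Fc\circ\Hc$, and always draws
\[
\Oc\Big(\frac{\Lambda^2T}{\epsilon^2}\Big[\CF+\log\frac T\delta+\frac{\CH}{M+1}\Big]\Big)
\]
samples, with the following guarantee. For any $h^*\in\Hc$ and $f_1^*,\dots,f_T^*\in\Fc$, with probability at least $1-\delta$, all but at most $M$ tasks satisfy $\Lc_t(\hat g_t)\le\Lc_t(f_t^*\circ h^*)+\epsilon$.
\end{theorem}

This learner also saves logarithmic factors. However, it keeps a weight for each element of a cover of $\Hc$, so its state is exponential in $\CH$.

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Let $d_\Hc,d_\Fc\ge25$ be integers, and let $\epsilon\le1/20$, $\delta\le1/10$ and $M\le T/2$. There is a well-specified binary classification model with the $0$-$1$ loss, a known marginal, $|\Hc|=2^{d_\Hc}$, $|\Fc|=2^{d_\Fc}+2$ and $\Xi=1$ for which the following holds. If a learner that is given no noise levels has sample complexity $N$ with $M$ misses, then
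\[
N\gtrsim\frac{T}{\epsilon^2}\Big(d_\Fc+\frac{d_\Hc}{M+1}\Big).
\]
The learner may have unlimited memory and may output arbitrary predictors.
\end{theorem}

Hence the misses in Theorem~\ref{thm:main} are unavoidable: for $M=0$, independent ERM is optimal up to logarithmic factors. Moreover, for $M=0$ the proof forces $\Omega(Td_\Hc/\epsilon^2)$ samples on a sequence for which \emph{every} representation is optimal. In this sense a learner cannot adapt to the quality of its representation, as \citet{wzv} conjectured.

\section{Examples}\label{sec:examples}

Let $\Hc=\{x\mapsto B^\top x:B\in\RR^{d\times k},\ B^\top B=I_k\}$.

\paragraph{Bounded linear and logistic regression.} For these two models, \citet[Section~5]{wzv} show that $\CF\lesssim k\log\frac1\alpha$ and $\CH\lesssim dk\log\frac1\alpha$. They obtain $\tO((Tk+dk^3)/\epsilon^2)$ samples with known noise levels. Theorem~\ref{thm:main} gives $\tO((Tk+dk)/\epsilon^2)$ samples. There are no misses if the noise levels are known, and at most $d$ misses if they are not.

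\paragraph{Gaussian linear regression.} For some classes it is cheaper to detect a signal than to learn it, and then even $M=0$ permits transfer. Let $x\sim\mathcal N(0,I_d)$ and $y=\langle\theta_t,x\rangle+\eta$, where $\theta_t=B^*w_t$ and $\|w_t\|\le1$. The noise $\eta$ is independent of $x$, with mean zero and variance at most one. Its law is unknown and may depend on $t$. We use the (unbounded) squared loss, so the excess risk of a vector $\hat\theta$ is $\|\hat\theta-\theta_t\|^2$.

\begin{proposition}\label{prop:linear}
In this model, a polynomial-time learner that is given no noise levels has sample complexity
\[
\Oc\Big(\frac{\log(T/\delta)}{\epsilon}\Big[(d+T)\,k\log\frac1\epsilon+T\sqrt d\Big]\Big)
\]
with no misses. If $50\le k\le\min\{d,T\}$, $\epsilon\le1/32$ and $\delta\le1/10$, then every learner without noise levels needs $N\gtrsim\big((d+T)k+T\sqrt d\big)/\epsilon$ for no misses. The term $(d+T)k/\epsilon$ is needed even with known noise levels.
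\end{proposition}

So if $k\ge\sqrt d$ or $T\le k\sqrt d$, knowing the noise levels saves at most logarithmic factors. The proof is in Appendix~\ref{app:examples}.

\section{Related work}

The closest work is \citet{wzv}, which builds on \citet{balcan} and \citet{cao}. From it we take the framework and the idea of running multi-task ERM on a buffer of past failures. Its evidence for the conjecture is an $\Omega(\sqrt d)$ lower bound for a single test, derived from \citet{kong}; see also \citet{verzelen}. Proposition~\ref{prop:linear} combines this known detection rate with the growing subspace of \citet{balcan}, and its determinant argument is a relative of the volume argument of \citet{cao}. \citet{hanashiro} study a related cost of certifying near-optimality in multi-distribution learning with label noise.

\citet{alquier} bound the regret of exponential weights over representations, averaged over tasks. An average excess risk of order $\epsilon$ still allows a constant fraction of the tasks to be missed. \citet{duong24,duong26} explore a random subset of tasks in lifelong linear bandits. Paying at random to discover unobserved mistakes goes back to apple tasting \citep{apple}, and random schedules over dyadic lengths are used in non-stationary learning \citep{wei}. Our audits use such a schedule to find an unknown scale at which more data would help.

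The subroutine \eqref{eq:erm} is a perturbed leader \citep{kalai} with random playout \citep{rakhlin}. Oracle-efficient regret bounds for stochastic or smoothed inputs appear in \citet{block}, \citet{haghtalab} and \citet{wu}; see also \citet{okoroafor}, who uses a Gaussian perturbed leader due to Buzaglo and Hazan. We use this technique as a tool and prove the multi-task version that we need, with a Bregman divergence argument in the style of \citet{abernethy}. The proof of Theorem~\ref{thm:agnostic} combines multiplicative promotions, as in \citet{littlestone}, with a density-ratio argument, as in \citet{blanchard}.

\section{Discussion and future work}

In terms of capacities, unknown noise levels multiply the cost of the representation by $T/(M+1)$. Particular classes can do better, as Proposition~\ref{prop:linear} shows, and we do not have a measure that gives the exact cost for each class. It also remains open whether the agnostic rate can be reached with an ERM oracle and a small buffer, and how far the number of multi-task ERM calls in Theorem~\ref{thm:main} can be reduced.

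\appendix

\section{Supplementary material for Section~\ref{sec:theory}}\label{app:theory}

\subsection{Key lemma for bounding the number of failures}

We first record the covering decomposition of \citet{baxter}.

\begin{lemma}\label{lem:cover}
Let $R_1,\dots,R_n$ be distributions on $\Xc\times\Yc$. There are a set $\Hc'\subseteq\Hc$ of size at most $e^{\CH}$ and sets $\Fc_{h',i}\subseteq\Fc$ of size at most $e^{\CF}$ with the following property. Each $h\in\Hc$ has an $h'\in\Hc'$ such that, for all $f_1,\dots,f_n\in\Fc$, some $f'_i\in\Fc_{h',i}$ satisfy
$\frac1n\sum_i\EE_{R_i}|\ell_{f_i\circ h}-\ell_{f'_i\circ h'}|\le2\alpha$.
\end{lemma}
\begin{proof}
Let $\Hc'$ be an $\alpha$-cover for $\frac1n\sum_iR_i$. Let $\Fc_{h',i}$ be an $\alpha$-cover for the law of $(h'(x),y)$ under $R_i$. Apply the triangle inequality through $f_i\circ h'$.
\end{proof}

For the analysis, draw in advance and independently the ghosts and, for each task $t$, the blocks $B_{t,1},\dots,B_{t,n}$, the sample $V_t$ and the level $J_t$. The algorithm pays only for the examples that it reads.

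\begin{lemma}\label{lem:chain}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta/4$, every list of $n$ distinct blocks among the $B_{t,i}$ contains a block that does not fail.
\end{lemma}

\begin{proof}
Fix such a list. Let its tasks be $t_1,\dots,t_n$ and its examples $z_1,\dots,z_L$, where $L=nm$. Put $w=2\Lambda$. We work with bounded functions on the set of tuples $\bg=(g_1,\dots,g_n)=(f_1\circ h,\dots,f_n\circ h)$. This set contains $\bg^*=(g^*_{t_1},\dots,g^*_{t_n})$. Define
\[
v_s(z)(\bg)=-\ell_{g_{i(s)}}(z),\qquad
A_s=\sum_{r<s}v_r(z_r)+w\sum_{r>s}\sigma_rv_r(z'_r),\qquad
\Phi(A)=\sup_{\bg}A(\bg).
\]
The solution $\hat\bg_s$ of \eqref{eq:erm} maximizes $A_s$. Let $e_s$ be the excess risk of its $i(s)$-th coordinate on task $t_{i(s)}$. By Assumption~\ref{as:opt}, $e_s\ge0$.

\paragraph{A ghost pays for a real example.} Let
\[
D_s(v)=\Phi(A_s+v)-\Phi(A_s)-v(\hat\bg_s).
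\]
This functional is nonnegative and convex, it vanishes at $0$, and it is unchanged when a constant is added to $v$. In particular, $D_s(wv)\ge wD_s(v)$. A supremum of integrals is at most the integral of the suprema, so Assumption~\ref{as:ref}(i) gives
\[
D_s(v_s(x,y))\le\int D_s(v_s(x,y'))\,Q(dy'|y).
\]
Now hold $A_s$ and $\hat\bg_s$ fixed. By Assumption~\ref{as:ref}(ii) and $D_s\ge0$,
\begin{equation}\label{eq:pay}
\EE_{z_s}D_s(v_s(z_s))\le\Lambda\,\EE_{z'_s}D_s(v_s(z'_s))
\le\tfrac12\,\EE_{z'_s}D_s(wv_s(z'_s))
\le\EE_{z'_s,\sigma_s}D_s(w\sigma_sv_s(z'_s)).
\end{equation}
Define
\begin{align*}
X_s&=\Phi(A_s+v_s(z_s))-\Phi(A_s)-v_s(z_s)(\bg^*)\in[-1,1],\\
Y_s&=\Phi(A_s+w\sigma_sv_s(z'_s))-\Phi(A_s)\in[-w,w].
\end{align*}
Let $\bar X_s$ be the mean of $X_s$ over $z_s$, and $\bar Y_s$ the mean of $Y_s$ over $(z'_s,\sigma_s)$. Neither $A_s$ nor $\hat\bg_s$ depends on these variables. So the left side of \eqref{eq:pay} equals $\bar X_s+e_s$ and, since $\EE\sigma_s=0$, the right side equals $\bar Y_s$. Hence $e_s\le\bar Y_s-\bar X_s$.

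\paragraph{Summing over positions.} For $0\le s\le L$, let $\Psi_s=\Phi\big(\sum_{r\le s}v_r(z_r)+w\sum_{r>s}\sigma_rv_r(z'_r)\big)$. Then $Y_s-X_s=\Psi_{s-1}-\Psi_s+v_s(z_s)(\bg^*)$ and $\Psi_L\ge\sum_sv_s(z_s)(\bg^*)$. Therefore
\begin{equation}\label{eq:sum}
\sum_{s=1}^Le_s\le\Psi_0+\sum_{s=1}^L(X_s-\bar X_s)+\sum_{s=1}^L(\bar Y_s-Y_s).
\end{equation}
Given all the ghosts, the terms $X_s-\bar X_s$ are martingale differences in increasing order of $s$. Given all the real examples, the terms $\bar Y_s-Y_s$ are martingale differences in decreasing order of $s$. By the Azuma--Hoeffding inequality, the two sums are at most $\sqrt{2Lnq}$ and $w\sqrt{2Lnq}$, each except with probability $e^{-nq}$.

To bound $\Psi_0$, condition on the $z'_s$. Apply Lemma~\ref{lem:cover} with $R_i$ the empirical distribution of the ghost examples in slot $i$. This yields at most $e^{\CH+n\CF}$ tuples. Put $\Gamma=\CH/n+\CF+q$. By Hoeffding's inequality for the signs and a union bound, $\Psi_0\le2w\alpha L+w\sqrt{2Ln\Gamma}$, except with probability $e^{-nq}$. Thus, except with probability $3e^{-nq}$, \eqref{eq:sum} gives
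\begin{equation}\label{eq:avg}
\frac1L\sum_{s=1}^Le_s\le4\Lambda\alpha+6\Lambda\sqrt{2\Gamma/m}\le\frac\gamma6+\frac\gamma6=\frac\gamma3.
\end{equation}

\paragraph{The probes.} Let $\phi_i$ be the fraction of positions $s$ in slot $i$ with $e_s>\gamma$. Since $e_s\ge0$, \eqref{eq:avg} implies $\frac1n\sum_i\phi_i\le\frac13$. The probes are independent of the $e_s$. So all $n$ blocks fail with conditional probability $\prod_i\phi_i^q$, which is at most $3^{-nq}$ by the AM--GM inequality.

The fixed list therefore consists only of failures with probability at most $4e^{-nq}$. There are at most $(Tn)^n\le T^{2n}$ lists, and $4(T^2e^{-q})^n\le4(\delta/16)^n\le\delta/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

In both branches of the algorithm, $a_t\le r-1\le n-b-1$. So we always have
\begin{equation}\label{eq:buffer}
\sum_{t=1}^Ta_t\le n-1,
\end{equation}
and at least one slot is always free. For task $t$, define $\hat\ell_i$ for all $i\le n-b$ from the blocks drawn in advance, whether or not the algorithm reads them. For $0\le j\le K$, put
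\[
E_{t,j}=\min\big\{\hat\ell_i:\ i\le\min\{2^j,n-b\}\big\}.
\]
Call task $t$ \emph{risky} if $\kappa_t$ is not supplied and $E_{t,j-1}>E_{t,j}+3\gamma$ for some $j\in[K]$.

\paragraph{Clean event.} We define four events and show that each has probability at least $1-\delta/4$.
\begin{enumerate}[leftmargin=*]
\item $\Ec_1$ is the event of Lemma~\ref{lem:chain}.

\item $\Ec_2$ is the event that $|\widehat\Lc_{V_t}(g)-\Lc_t(g)|\le\gamma$ for all $t$ and all candidates $g$ in the definitions of $\hat\ell_1,\dots,\hat\ell_{n-b}$. For each $t$, there are at most $nq$ candidates, and they are independent of $V_t$. By Hoeffding's inequality, $\Pr(\Ec_2^c)\le2Tnq\,e^{-2m\gamma^2}\le2T^2e^{-q}\le\delta/4$.

\item $\Ec_3$ is the event that at most $M$ tasks are risky. If $n=1$, no task is risky. Let $n\ge2$, so that $n\le(M+1)/(4\log(4e/\delta))$. Condition on all the randomness except the levels. The indicator $I_t$ that task $t$ is risky, and the least index $j$ that shows this, are then functions of $J_1,\dots,J_{t-1}$.

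Suppose $I_t=1$. Then $2^{j-1}<n-b$, because $E_{t,j-1}\ne E_{t,j}$. If $J_t\ge j$, then every $i\le2^{j-1}$ satisfies
\[
\hat\ell_i\ge E_{t,j-1}>E_{t,j}+3\gamma\ge\min_{l\le r}\hat\ell_l+3\gamma,
\]
and so $a_t\ge2^{j-1}$. Using $1-e^{-x}\ge x/2$ on $[0,1]$, we get
\[
\EE\big[e^{-a_t/n}\mid J_1,\dots,J_{t-1}\big]\le1-2^{-j}\big(1-e^{-2^{j-1}/n}\big)\le1-\frac1{4n}\le e^{-1/(4n)}.
\]
If $I_t=0$, this expectation is at most $1$. It follows that $\EE\exp\big(\sum_tI_t/(4n)-\sum_ta_t/n\big)\le1$. By \eqref{eq:buffer} and Markov's inequality,
\[
\Pr\Big(\sum_tI_t\ge M+1\Big)\le e^{1-(M+1)/(4n)}\le\delta/4.
\]

\item $\Ec_4$ is the event that $\sum_t2^{J_t}\le(K+3)T$. This is certain if $n=1$. Otherwise, $\EE2^{J_t}=1+K/2$ and $e^x\le1+2x$ on $[0,1]$ give $\EE\exp(2^{J_t}/n)\le e^{(K+2)/n}$. Hence $\Pr(\Ec_4^c)\le e^{-T/n}\le\delta/4$.
\end{enumerate}
For the rest of the proof, assume that all four events hold.

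\paragraph{Correctness.} Every stored block fails. To see this, note that it had $\hat\ell_i>\kappa_t+2\gamma$ when it was stored. If $\kappa_t$ was supplied, this is the stopping rule. If not, it follows from $\hat\ell_i>\min_{l\le r}\hat\ell_l+3\gamma$, because $\hat\ell_l\ge\kappa_t-\gamma$ by $\Ec_2$ and Assumption~\ref{as:opt}. By $\Ec_2$ again, all its candidates have excess risk above $\gamma$. These candidates do not change when later blocks are appended.

At task $t$, apply $\Ec_1$ to the list $(\Bc,B_{t,1},\dots,B_{t,n-b})$. Some block does not fail, and it must be a new one. By $\Ec_2$,
\[
E_{t,K}\le\kappa_t+2\gamma.
\]
If $\kappa_t$ is supplied, the algorithm therefore stops with $\hat\ell_r\le\kappa_t+2\gamma$, and its output has excess risk at most $3\gamma\le\epsilon$. If $\kappa_t$ is not supplied and the task is not risky, then
\[
\Lc_t(\hat g_t)\le E_{t,0}+\gamma\le E_{t,K}+(3K+1)\gamma\le\kappa_t+3(K+1)\gamma\le\kappa_t+\epsilon,
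\]
since $K+1\le\lambda$. So only risky tasks can be missed, and there are at most $M$ of them.

\paragraph{Sample and space complexity.} In both branches, task $t$ reads at most $2^{J_t}+a_t$ blocks. By $\Ec_4$, \eqref{eq:buffer} and $n\le T$, at most $(K+4)T$ blocks are read in total. Each requires $q$ solutions of \eqref{eq:erm}. The ghosts and the validation samples add at most $2Tm$ examples, for a total of at most $(K+6)Tm$. The stated sample bound follows from
\[
\frac{\CH}{n}\le2\max\Big\{\frac{4\CH\log(4e/\delta)}{M+1},\ \CF+q\Big\}.
\]
At any time, the algorithm holds the ghosts, at most $n$ blocks and one validation sample. These are at most $(2n+1)m$ examples. The memory bound follows from $n(\CF+q)\le\max\{\CH,\CF+q\}$. Finally, \eqref{eq:buffer} bounds the number of changes to the buffer. \qed

\subsection{Proof of Theorem~\ref{thm:agnostic}}

\paragraph{Reduction to finite classes.} We use Pollard's inequality \citep[Theorem~9.1]{gyorfi}. Suppose a class of $[0,1]$-valued functions has $L^1$ covering numbers at most $C$ at scale $\rho/8$ for all distributions. Then, on $u$ i.i.d.\ samples, all its empirical means are within $\rho$ of their expectations, except with probability $8Ce^{-u\rho^2/128}$.

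By Lemma~\ref{lem:cover} with $n=1$, the class $\{|\ell_g-\ell_{g'}|:g,g'\in\Fc\circ\Hc\}$ has covering numbers at most $e^{2\CH+2\CF}$ at scale $4\alpha$. The learner draws
\[
u=\big\lceil(2\CH+2\CF+\log(24/\delta))/(8\alpha^2)\big\rceil
\]
examples from $\mu$ by relabeling examples of task $1$. Except with probability $\delta/3$, all empirical means in this class are accurate to $32\alpha$. Condition on a sample for which this holds.

The learner builds the sets $\Hc'$ and $\Fc_h=\Fc_{h,1}$ of Lemma~\ref{lem:cover} for the empirical distribution of this sample. There are then one $h'\in\Hc'$ and layers $f'_t\in\Fc_{h'}$ such that $g'_t=f'_t\circ h'$ satisfies $\EE_\mu|\ell_{g'_t}-\ell_{g^*_t}|\le34\alpha$ for all $t$. By Assumption~\ref{as:ref},
\[
\Lc_t(g'_t)-\kappa_t\le\Lambda\,\EE_\mu|\ell_{g'_t}-\ell_{g^*_t}|\le\epsilon/2.
\]

\paragraph{The learner.} Set
\[
\beta=\exp\Big(\frac{\CH+2}{M+1}\Big),\qquad p=\frac1{\beta T},\qquad
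m=\Big\lceil\frac{8}{\epsilon^2}\Big(\CF+\log\frac{3T}{p\delta}\Big)\Big\rceil.
\]
Every $h\in\Hc'$ starts with weight $1$. Let $\pi_t$ be the normalized weights before task $t$. On task $t$, the learner does the following.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Draw a sample $S_t$ of size $m$, and compute $s_t(h)=\min_{f\in\Fc_h}\widehat\Lc_{S_t}(f\circ h)$ for all $h\in\Hc'$. Let $\tau_t$ be the least number with $\pi_t(s_t\le\tau_t)\ge p$.
\item Draw $\hat h_t$ from $\pi_t$ conditioned on $\{s_t\le\tau_t\}$, and output a predictor $\hat g_t$ that attains $s_t(\hat h_t)$.
\item \emph{Promote} every $h$ with $s_t(h)<\tau_t$ by multiplying its weight by $\beta$.
\end{enumerate}
It draws $u+Tm$ samples, which is within the stated bound because $M+1\le T$.

\paragraph{Correctness.} The promoted set has $\pi_t$-mass less than $p$. So each task multiplies the total weight by at most $1+p\beta=1+1/T$, and the final total is at most $e^{\CH+1}<\beta^{M+1}$. Hence $h'$ is promoted on at most $M$ tasks. On every other task,
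\begin{equation}\label{eq:rank}
\widehat\Lc_{S_t}(\hat g_t)\le\tau_t\le s_t(h')\le\widehat\Lc_{S_t}(g'_t).
\end{equation}
Let $U_t$ be the set of $h\in\Hc'$ for which some $f\in\Fc_h$ has $\Lc_t(f\circ h)>\widehat\Lc_{S_t}(f\circ h)+\epsilon/4$. Since $\pi_t$ is independent of $S_t$, Hoeffding's inequality gives
\[
\Pr(\hat h_t\in U_t)\le\frac{\EE\,\pi_t(U_t)}p\le\frac{e^{\CF-m\epsilon^2/8}}p\le\frac\delta{3T}.
\]
Similarly, $\widehat\Lc_{S_t}(g'_t)\le\Lc_t(g'_t)+\epsilon/4$, except with probability $\delta/(3T)$. Take a union bound over $t$. On every task that satisfies \eqref{eq:rank}, we then have $\Lc_t(\hat g_t)\le\Lc_t(g'_t)+\epsilon/2\le\kappa_t+\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The next lemma is a second-moment argument, which we use again in Appendix~\ref{app:examples}. Let $P_0$ be a \emph{null} task, and let $(P_\theta)$ be a finite family of tasks with $P_\theta\ll P_0$. The index $\theta$ is uniform. For an integer $s\ge0$, let $Z_\theta=dP_\theta^{s}/dP_0^{s}$. The subscript $0$ refers to sampling from $P_0$.

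\begin{lemma}\label{lem:lower}
Suppose each predictor solves at most a fraction $p$ of the tasks $P_\theta$, and $\EE_0Z_\theta^2\le\chi$ for all $\theta$. Consider a learner without noise levels that has sample complexity $N$ with $M$ misses, where $\delta\le1/10$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $T'\le T$, $M\le T'/2$ and $p\chi\le1/400$. Suppose any $T'$ tasks from the family, followed by null tasks, form an admissible sequence. Then $N\ge T'(s+1)/4$.
\item Let $(M+1)p\chi\le1/400$ and $\mathrm{Var}_0(\EE_\theta Z_\theta)\le1/400$. Suppose the all-null sequence is admissible, and remains so when $M+1$ consecutive tasks are replaced by copies of one $P_\theta$. Then $N\ge T(s+1)/(3(M+1))$. Here the bound of $N$ samples is needed only on the all-null sequence.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a window of $W$ consecutive copies of $P_\theta$, where $\theta$ is independent of the earlier tasks. Call the window \emph{cheap} if at most $s$ samples are drawn in it. This event, and the outputs in the window on this event, are determined by the earlier history, the learner's coins and the first $s$ entries of the window's sample stream. If that stream comes from $P_0$, the $W$ outputs are independent of $\theta$. So one of them solves $P_\theta$ with probability at most $Wp$. A change of measure and the Cauchy--Schwarz inequality give
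\begin{equation}\label{eq:cheap}
\Pr(\text{the window is cheap and contains a solved task})\le\sqrt{Wp\chi}.
\end{equation}

(a) Draw the first $T'$ tasks independently from the family, and take $W=1$. By \eqref{eq:cheap} and Markov's inequality, with probability at least $4/5$ at most $T'/4$ of them are both cheap and solved. With positive probability, the learner's guarantee holds as well. Then at least $T'/2$ of them are solved, so at least $T'/4$ are not cheap.

(b) Take $R=\lfloor T/(M+1)\rfloor\ge T/(2(M+1))$ disjoint windows of length $W=M+1$. On the all-null sequence, with probability at least $0.9$, at most $N/(s+1)$ windows are not cheap. So some fixed window is cheap with probability at least $0.9-N/(R(s+1))$. Replace its tasks by a random $P_\theta$. The probability that it is cheap changes by at most $\EE_0|\EE_\theta Z_\theta-1|\le0.05$. By \eqref{eq:cheap}, all its $M+1$ tasks are missed with probability at least $0.8-N/(R(s+1))$. This probability is at most $0.1$, so $N\ge0.7R(s+1)$.
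\end{proof}

\paragraph{The model.} Let $P_X$ be uniform on pairs $x=(x_1,x_2)\in\{\pm1\}^{d_\Hc}\times\{\pm1\}^{d_\Fc}$, and let $\Yc=\{\pm1\}$. The task with parameter $g$ has $\Pr(y\mid x)=(1+y\,g(x))/2$. The loss is $\mathbf 1\{\sign(a)\ne y\}$ with $\sign(0)=1$, so $g$ is Bayes optimal for its task. Let $\beta=5\epsilon$, and let $\psi_S$ denote the product of the coordinates in $S$. The representations and the prediction layers are
\[
h_S(x)=(\psi_S(x_1),x_2),\qquad
f_{\rm null}=0,\qquad f_{\rm sig}(c,x_2)=\beta c,\qquad f_U(c,x_2)=\beta\psi_U(x_2),
\]
for $S\subseteq[d_\Hc]$ and $U\subseteq[d_\Fc]$.

On the task with parameter $\beta\psi$, where $\psi$ is a parity, the excess risk of $g$ is $\beta\Pr(\sign\,g\ne\psi)$. Distinct parities disagree with probability $1/2$. Since $\epsilon/\beta=1/5$, no predictor solves two such tasks.

To see that $\Xi=1$, note that every layer other than $f_{\rm sig}$ gives the same predictor under all representations, so its task has no witness. On the task $f_{\rm sig}\circ h_S$, each member of $\Fc\circ\Hc$ has excess risk $0$ or $5\epsilon/2$. For $S\neq\emptyset$, its first occurrence thus has a witness, but a second occurrence never does.

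\paragraph{The two terms.} Let $P_0$ be the task with parameter $0$. Consider the $2^D$ tasks $\beta\psi$ with $\psi$ a parity of $x_1$ (so $D=d_\Hc$), or those with $\psi$ a parity of $x_2$ (so $D=d_\Fc$). In both cases $p=2^{-D}$, and orthogonality gives
\[
\EE_0Z_\psi Z_{\psi'}=\big(1+\beta^2\mathbf 1\{\psi=\psi'\}\big)^s.
\]
Take $s=\lfloor D/(4\beta^2)\rfloor$ and $\chi=e^{D/4}$. Both $p\chi$ and $\mathrm{Var}_0(\EE_\psi Z_\psi)$ are at most $2^{-D}e^{D/4}$, which is at most $1/(400D)$ for $D\ge25$.

The parities of $x_2$ are available under any representation. So Lemma~\ref{lem:lower}(a) with $T'=T$ gives $N\gtrsim Td_\Fc/\epsilon^2$. If $M+1>d_\Hc$, this already proves the theorem. Otherwise, Lemma~\ref{lem:lower}(b) applies to the parities of $x_1$, with $h^*=h_S$, and gives $N\gtrsim Td_\Hc/((M+1)\epsilon^2)$. \qed

\section{Supplementary material for Section~\ref{sec:examples}}\label{app:examples}

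\subsection{Proof of the upper bound in Proposition~\ref{prop:linear}}

On task $t$, the vector $\xi=yx$ has mean $\theta_t$, and $\EE\langle u,\xi\rangle^2\le3\|\theta_t\|^2+1\le4$ for every unit vector $u$. Let $\bar\xi,\bar\xi'$ be independent averages of $s$ fresh copies of $\xi$. Let $\Pi$ be an orthogonal projection chosen beforehand. We use two standard procedures. Each is repeated $\Oc(\log(T/\delta))$ times so that it errs with probability at most $\delta/(2T)$.

\paragraph{Estimation.} We have $\EE\|\Pi\bar\xi-\Pi\theta_t\|^2\le4\,\mathrm{rank}(\Pi)/s$. With $s=\Oc(\mathrm{rank}(\Pi)/\epsilon)$, the error is at most $\rho=\sqrt{\epsilon/72}$ with probability at least $3/4$. Return a repetition that is within $2\rho$ of more than half of the repetitions. If most repetitions have error at most $\rho$, the result $\hat\theta$ lies in the range of $\Pi$ and satisfies $\|\hat\theta-\Pi\theta_t\|^2\le9\rho^2=\epsilon/8$.

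\paragraph{Testing.} The statistic $\langle\Pi\bar\xi,\Pi\bar\xi'\rangle$ has mean $R=\|\Pi\theta_t\|^2$ and variance at most $8R/s+16d/s^2$. Report ``large'' if it exceeds $3\epsilon/8$, and ``small'' otherwise. If $R\le\epsilon/4$ or $R\ge\epsilon/2$, then $|R-3\epsilon/8|\ge\max\{\epsilon/8,R/4\}$. By Chebyshev's inequality, the report is then wrong with probability at most $256/(s\epsilon)+1024d/(s\epsilon)^2$. This is at most $1/4$ for some $s=\Oc(\sqrt d/\epsilon)$. Take a majority vote. Unless it errs, ``small'' implies $R<\epsilon/2$ and ``large'' implies $R>\epsilon/4$.

\paragraph{The learner.} Maintain a subspace $V$, initially $\{0\}$, with projection $\Pi_V$. On each task, run the test with $\Pi=I-\Pi_V$. If the report is ``small'', output the estimate for $\Pi=\Pi_V$. If it is ``large'', output the estimate $\hat\theta$ for $\Pi=I$, and replace $V$ by $V'=V+\mathrm{span}(\hat\theta)$. With probability at least $1-\delta$, no procedure errs. The squared errors in the two cases are then at most $\epsilon/2+\epsilon/8$ and $\epsilon/8$, so every task is solved.

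\paragraph{Bounding the number of updates.} Let $G_V=(B^*)^\top(I-\Pi_V)B^*+\epsilon I_k$. At an update on task $t$, we have $G_{V'}\preceq G_V$ and
\[
\frac{w_t^\top G_{V'}w_t}{w_t^\top G_Vw_t}\le\frac{\epsilon/8+\epsilon\|w_t\|^2}{\epsilon/4+\epsilon\|w_t\|^2}\le\frac9{10}.
\]
So all eigenvalues of $G_V^{-1/2}G_{V'}G_V^{-1/2}$ lie in $(0,1]$, and one is at most $9/10$. Hence $\det G_{V'}\le\frac9{10}\det G_V$. The determinant starts at $(1+\epsilon)^k$ and never falls below $\epsilon^k$. The number of updates, and therefore $\dim V$, is at most $k'=10k\log(1+1/\epsilon)$. The total number of samples is $\Oc\big((T\sqrt d+Tk'+dk')\log(T/\delta)/\epsilon\big)$. \qed

\subsection{Proof of the lower bound in Proposition~\ref{prop:linear}}

Under the null task $P_0$, let $y\sim\mathcal N(0,1)$ be independent of $x$. Let $\beta^2=16\epsilon\le1/2$. For $D\in\{k,d\}$ and $u\in\{\pm D^{-1/2}\}^D\times\{0\}^{d-D}$, let $P_u$ have parameter $\beta u$ and noise $\mathcal N(0,1-\beta^2)$. By Mehler's formula, $dP_u/dP_0=\sum_{j\ge0}\beta^jH_j(y)H_j(\langle u,x\rangle)$, where the $H_j$ are the orthonormal Hermite polynomials. Therefore
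\[
\EE_0Z_uZ_{u'}=\big(1-\beta^2\langle u,u'\rangle\big)^{-s}\le\exp\big(2s\beta^2|\langle u,u'\rangle|\big).
\]
If one predictor solves both $P_u$ and $P_{u'}$, the triangle inequality in $L^2(P_X)$ gives $\beta^2\|u-u'\|^2\le4\epsilon$, that is, $\langle u,u'\rangle\ge7/8$. By Hoeffding's inequality, we may take $p=e^{-3D/8}$. For $s\le D/(8\beta^2)$ we may take $\chi=e^{D/4}$, and then $p\chi\le e^{-50/8}\le1/400$.

Apply Lemma~\ref{lem:lower}(a) with $s=\lfloor D/(8\beta^2)\rfloor$, once with $(D,T')=(k,T)$ and once with $(D,T')=(d,k)$. In both cases, the parameters span at most $k$ dimensions. This gives $N\gtrsim Tk/\epsilon$ and $N\gtrsim dk/\epsilon$. In each construction the noise levels form a fixed sequence, so supplying them does not help.

Finally, take $D=d$, $c=10^{-3}$ and $s=\lfloor c\sqrt d/(2\beta^2)\rfloor$. For independent uniform $u,u'$, the variable $A=\sqrt d\langle u,u'\rangle$ satisfies $\EE A^2=1$ and $\EE e^{2c|A|}\le2e^{2c^2}$. So
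\[
\mathrm{Var}_0(\EE_uZ_u)\le\EE e^{c|A|}-1\le c\,\EE\big[|A|e^{c|A|}\big]\le c\sqrt{2e^{2c^2}}\le1/400.
\]
Lemma~\ref{lem:lower}(b) with $M=0$ gives $N\gtrsim T\sqrt d/\epsilon$. \qed

\end{document}
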